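# The Cost of Cycles in the Blowfish Matrix Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Blowfish privacy relaxes differential privacy by protecting only the pairs of values joined in a policy graph $G$. Haney, Machanavajjhala and Ding showed that a matrix mechanism for a workload $W$ under $G$ can be viewed as a differentially private matrix mechanism for a transformed workload $W_G$. They also stated that the two problems have the same minimum error. We observe that this second statement, which is correct for Gaussian noise, fails for Laplace noise, and we ask how far apart the two minima can be.

On a domain of size $k$, we show that the largest possible ratio is $(\log k)^{2-o(1)}$. The ratio is $O(\log^2 k)$ for every policy and workload, and it can be $\Omega((\log k/\log\log k)^2)$ on series-parallel policy graphs of maximum degree three. For workloads of $m$ queries, the largest ratio is $\Theta(m)$. The smaller error is always attainable under Blowfish, but in general not by adding Laplace noise to linear queries of the database and reconstructing linearly.

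## 1 Introduction

The matrix mechanism [17] is a standard way to answer a workload $W$ of linear queries privately. It adds independent noise to a set of strategy queries $A$ and reconstructs the answers to $W$ from them. Much effort has gone into finding the best strategy [7, 18, 19].

Blowfish privacy [14] lets a data owner specify, through a policy graph $G$, which pairs of values must be indistinguishable. Haney, Machanavajjhala and Ding [12] adapted the matrix mechanism to this setting. Let $P_G$ be the incidence matrix of $G$. They proved that strategy $A$ has the same error for $W$ under $G$ as strategy $AP_G$ has for $W_G=WP_G$ under differential privacy. Their Theorem 4.3 further asserts that the *minimum* errors agree, for both Gaussian and Laplace noise. One could then optimize under differential privacy and convert the result back at no loss.

The two optimizations, however, range over different sets. A strategy for $W_G$ may put arbitrary weights on the edges of $G$. A row of $AP_G$ is the gradient of a function on the vertices, so it sums to zero around every cycle. In this paper we ask what this constraint costs.

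**Overview of Results.** Let $\mathrm{gap}(G,W)$ be the minimum error of the Laplace matrix mechanism for $W$ under $G$, divided by the corresponding minimum for $W_G$ under differential privacy. The gap is at least 1, and it equals 1 on trees. It exceeds 1 already for range queries on a cycle of length four. Thus the Laplace case of the minimum error statement in [12] is false. The identity for a fixed strategy, and the Gaussian lower bounds of [12], are unaffected.

Our main result (Theorem 5.1) is that the gap can be $\Omega((\log k/\log\log k)^2)$. Standard tree embeddings give an upper bound of $O(\log^2 k)$ (Theorem 4.1), so the result is tight up to a factor $(\log\log k)^2$. We also find the exact order of the gap in terms of the number of queries (Theorem 5.5). These two lower bounds use linear queries with real coefficients. Figure 1 summarizes the results.

| Setting | Lower bound on the largest gap | Upper bound |
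|---|---|---|
| Trees | $1$ | $1$ |
| Domain size $k$ | $\Omega((\log k/\log\log k)^2)$ | $O(\log^2 k)$ |
| $m$ queries | $\Omega(m)$ | $m$ |

*Figure 1: The gap for Laplace noise. For Gaussian noise it is always 1.*

Every strategy for $W_G$ does yield a Blowfish private mechanism, provided we transfer its noise rather than its queries (Lemma 3.1). Our lower bound therefore gives mechanisms built from independent Laplace noise that beat every Laplace matrix mechanism under the same policy by a factor $(\log k)^{2-o(1)}$.

**Organization.** Section 2 fixes notation. Section 3 compares the two kinds of strategy. Section 4 proves the upper bounds and Section 5 the lower bounds. Two technical lemmas are proved in the appendix.

**Related Work.** The later version [13] of [12] proves the equivalence for each fixed matrix mechanism, and for all mechanisms when $G$ is a tree. It also uses a data dependent mechanism to rule out a mechanism-preserving transformation for general graphs. That negative result does not compare minimum errors. Laplace mechanisms for linear queries under metric privacy are studied in [15]. We know of no earlier separation between the two minima considered here.

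The closest mathematical work concerns transportation cost spaces. Our upper bound is the familiar use of random trees [8] to linearize transportation cost [2]. Dilworth, Kutzarova and Ostrovskii [5] showed that projections onto the cycle spaces of diamond and Laakso graphs have norm growing with the depth. In our language, they bound the cost of converting *one given* strategy. This does not bound the gap, because an unrelated strategy may do better. Our main task is to exclude all strategies at once.

We use Laakso-type graphs as in [5], and a union bound over a net in the style of Gluskin [9]. The resolvent expansion in Lemma 5.3 is in the spirit of Combes–Thomas estimates [3]. Theorem 5.5 combines Kashin's theorem [16] with the known idea of averaging a Lipschitz lifting into a linear one [10].

## 2 Background and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $M^+$ for the pseudoinverse. The largest $L_p$ norm of a column of $M$ is $\Delta_p(M)$.

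### 2.1 Workloads and Blowfish Privacy

A policy graph is a connected graph $G=(V,E)$ with $|V|=k\ge2$. A database is a histogram $x$ over $V$ with a public total. Two databases are neighbors if one is obtained from the other by moving one record along an edge. The special vertex $\bot$ of [12], which models absent records, can be treated as an ordinary vertex.

**Definition 2.1.** A mechanism $\mathcal M$ satisfies $(\epsilon,G)$-Blowfish privacy if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]$ for all neighbors $x,x'$ and all output sets $O$.

Orient the edges arbitrarily. The column of $P_G$ for the edge $u\to v$ is $e_v-e_u$. For a function $a$ on $V$ we write $\nabla a(u\to v)=a(v)-a(u)$. A workload is a real matrix $W$ with columns indexed by $V$, and $W_G=WP_G$.

As in [12], we fix a root vertex and assume that workloads and strategies have a zero column there. Subtracting the root column from all columns changes the answers by a public constant and leaves $W_G$ unchanged. With this convention, $W$ and $W_G$ have the same column space. We assume $W\neq0$.

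### 2.2 Matrix Mechanism

A *vertex strategy* is a factorization $W=BA$. Its mechanism releases $B(Ax+Z)$, where $Z$ has independent Laplace entries of scale $\Delta_1(AP_G)/\epsilon$. An *edge strategy* is a factorization $W_G=BS$, that is, a matrix mechanism for $W_G$ under differential privacy.

**Definition 2.2.** The minimum total squared errors of the two kinds of strategy are
$$\mathrm{MINERROR}^G_{\mathcal L}(W)=\frac{2}{\epsilon^2}\inf_{BA=W}\|B\|_F^2\,\Delta_1(AP_G)^2,$$
$$\mathrm{MINERROR}_{\mathcal L}(W_G)=\frac{2}{\epsilon^2}\inf_{BS=W_G}\|B\|_F^2\,\Delta_1(S)^2 .$$
The first divided by the second is $\mathrm{gap}(G,W)$.

These are the quantities of [12], since the best $B$ for a given $A$ is $WA^+$. Strategies may have any finite number of rows. For Gaussian noise, $\Delta_2$ replaces $\Delta_1$ and the prefactor changes.

### 2.3 Tools

We use three published results.

**Theorem 2.1** ([8], with Steiner points removed by [11]). *For every metric $d$ on $k\geq2$ points there is a random weighted tree $\mathcal T$ on the same points such that $d_{\mathcal T}\ge d$ always, and $\mathbb E\,d_{\mathcal T}(u,v)\le O(\log k)\,d(u,v)$ for all $u,v$.*

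**Theorem 2.2** ([1]; see [20, Theorem 9.21]). *If $f$ is a polynomial of degree at most $t$ in independent uniform signs and $r\ge2$, then $\|f\|_{L^r}\le (r-1)^{t/2}\|f\|_{L^2}$.*

**Theorem 2.3** ([16]). *There is $c>0$ with the following property. For every $m$, the standard basis $u_1,\dots,u_m$ of $\mathbb R^m$ can be supplemented by an orthonormal basis $u_{m+1},\dots,u_{2m}$ so that $\sum_{i\le 2m}|\langle y,u_i\rangle|\ge c\sqrt m\,\|y\|$ for all $y$.*

We also use an elementary inequality. If $Y$ has rank $m$ and rows $y_j$, then
$$\|Y^+\|_F^2\ \ge\ \frac{m^3}{\big(\sum_j\|y_j\|\big)^2}. \tag{1}$$
Indeed, the nonzero singular values satisfy $\sum_i\sigma_i\le\sum_j\|y_j\|$, and convexity gives $\sum_i\sigma_i^{-2}\ge m^3/(\sum_i\sigma_i)^2$.

## 3 Vertex Strategies and Edge Strategies

A vertex strategy gives the edge strategy $S=AP_G$, so the gap is at least 1. An edge strategy need not come from a vertex strategy, but it can always be used.

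**Lemma 3.1.** *Let $W_G=BS$, and let $Z$ have independent Laplace entries of scale $\Delta_1(S)/\epsilon$. Releasing $Wx+BZ$ satisfies $(\epsilon,G)$-Blowfish privacy and has total squared error $2\|B\|_F^2\Delta_1(S)^2/\epsilon^2$.*

*Proof.* If $x$ and $x'$ differ along edge $e$, then $Wx'+BZ=Wx+B(Z\pm S_e)$, where $S_e$ is the corresponding column of $S$. As for the Laplace mechanism [6], the densities of $Z$ and $Z\pm S_e$ are within a factor $e^\epsilon$. The error is $\mathbb E\|BZ\|^2$. ∎

The multidimensional range query strategies of [12] are edge strategies, so this lemma justifies their use.

**Lemma 3.2.** *If $G$ is a tree, then $\mathrm{gap}(G,W)=1$. For Gaussian noise, the two minimum errors agree for every $G$.*

*Proof.* For a tree, $P_G$ without its root row is invertible, so every $S$ has the form $AP_G$.

For general $G$ and $W_G=BS$, put $A=B^+W$. Then $BA=W$ and $AP_G=B^+BS$. Since $B^+B$ is an orthogonal projection, $\Delta_2(AP_G)\le\Delta_2(S)$. ∎

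Orthogonal projections can increase $L_1$ norms, so the second argument does not apply to Laplace noise.

**Example 3.1.** Let $G$ be the cycle on $\{0,\dots,k-1\}$, oriented cyclically and rooted at $0$. Let $W$ consist of all range queries on $\{1,\dots,k-1\}$. The rows of $W_G$ are the vectors $e_i-e_j$, one for each pair of edges, so $W_G^TW_G=kI-\mathbf 1\mathbf 1^T$. The edge strategy $S=I$ has $\|B\|_F^2=k(k-1)$.

Now take a vertex strategy, scaled so that $Y=AP_G$ has $\Delta_1(Y)=1$. Each row $y_j$ of $Y$ sums to zero, so $\|y_j\|\le\|y_j\|_1/\sqrt2$. Hence $\sum_j\|y_j\|\le k/\sqrt2$. The row space of $Y$ is $\mathbf 1^\perp$, and (1) gives
$$\|B\|_F^2\ \ge\ \|W_GY^+\|_F^2\ =\ k\|Y^+\|_F^2\ \ge\ 2(k-1)^3/k .$$
Thus $\mathrm{gap}(G,W)\ge2(1-1/k)^2$, which exceeds 1 for every $k\ge4$.

## 4 Upper Bounds

**Theorem 4.1.** *For every $G$ and $W$, we have $\mathrm{gap}(G,W)=O(\log^2k)$ and $\mathrm{gap}(G,W)\le\operatorname{rank}(W)$.*

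*Proof.* Let $W_G=BS$. Draw $\mathcal T$ from Theorem 2.1 for the shortest path metric of $G$, and assign to each tree edge a shortest path in $G$. Following the tree from the root to $v$ gives a unit flow $f_{\mathcal T}(v)\in\mathbb R^E$. These flows satisfy $\|f_{\mathcal T}(u)-f_{\mathcal T}(v)\|_1\le d_{\mathcal T}(u,v)$.

Let $R$ have columns $\mathbb Ef_{\mathcal T}(v)$. Then $W_GR=W$ and $\Delta_1(RP_G)=O(\log k)$. Hence $A=SR$ satisfies $BA=W$ and $\Delta_1(AP_G)\le O(\log k)\Delta_1(S)$.

For the second bound, let $m=\operatorname{rank}(W)$. Projecting the columns of $B$ onto the column space of $W$, we may assume that $B$ has rank $m$. Let the rows of $U$ be an orthonormal basis of the row space of $B$, and put $A=UB^+W$. Then $(BU^T)A=W$, $\|BU^T\|_F=\|B\|_F$ and $AP_G=US$. Each column of $US$ has $m$ entries and Euclidean norm at most $\Delta_1(S)$, so $\Delta_1(US)\le\sqrt m\,\Delta_1(S)$. ∎

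## 5 Lower Bounds

**Theorem 5.1.** *There is $c>0$ such that, for every sufficiently large $k$, there are a series-parallel policy graph $G$ with $k$ vertices and maximum degree three, and a workload $W$, with*
$$\mathrm{gap}(G,W)\ \ge\ c\left(\frac{\log k}{\log\log k}\right)^2 .$$

### 5.1 Workloads and Policy Graphs

Let $J$ be a sufficiently large integer. Put $T=J^{21}$, and let $q$ be a prime with $J^{23}\le q\le2J^{23}$. Let $\mathcal P=\mathbb F_q^2$, and let $\Lambda$ be the set of $Tq$ lines of $\mathcal P$ in $T$ fixed directions. A uniform line of $\Lambda$ contains a given point with probability $1/q$. It contains two given distinct points with probability at most $1/(Tq)$.

Let $\Pi_0$ be the orthogonal projection of $\mathbb R^{\mathcal P}$ onto the vectors that sum to zero on every line of $\Lambda$. Put $\Pi=\Pi_0^{\otimes J}$. It acts on $\mathbb R^{\mathcal P^J}$, a space of dimension $q^{2J}$, and
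$$\dim\ker\Pi\ \le\ J\cdot Tq\cdot q^{2(J-1)}\ \le\ q^{2J}/J. \tag{2}$$

A *signed line* is a pair $(\ell,h)$. Here $\ell\in\Lambda$ is uniform, and $h\in\mathbb R^{\mathcal P}$ has independent uniform signs on $\ell$ and zeros elsewhere. A *sample* is a sequence of $J$ independent signed lines $(\ell_i,h_i)$. It is *proper* if every $h_i$ takes both signs.

The *nodes* of depth $d$ are the sequences $y\in\ell_1\times\dots\times\ell_d$. They form a $q$-ary tree. For a node $y$ of depth $d$, define
$$g_y=e_y\otimes h_{d+1}\otimes\dots\otimes h_J\in\mathbb R^{\mathcal P^J}.$$

Given a proper sample, we build for each node $y$ a graph $H_y$ with a source and a sink.

- If $y$ has depth $J$, then $H_y$ is a single edge from source to sink. We give it the *label* $y$.
- If $y$ has depth $d<J$, join the graphs $H_{yx}$, $x\in\ell_{d+1}$, sink to source in a cycle. Place those with $h_{d+1}(x)=+1$ consecutively. Attach a new source to the start of this positive arc and a new sink to its end, each by one new edge. We call these two edges the *stubs* of $y$.

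Let $H$ be the graph of the depth 0 node. It is series-parallel with maximum degree three, and its source and sink have degree one.

Give labelled edges weight $\omega_e=1$, and give the stubs of a depth $d$ node weight $\omega_e=2^{J-d}$. Then
$$\sum_{e\in H}\omega_e=q^J+\sum_{d<J}2q^d2^{J-d}\le2q^J. \tag{3}$$
For a function $a$ on the vertices of $H$ and a node $y$ of depth $d$, write
$$a[y]=2^{J-d}\big(a(\text{sink of }H_y)-a(\text{source of }H_y)\big).$$

**Lemma 5.2.** *Consider a proper sample and a real function $a$ on the vertices of $H$.*

1. *The values $a[\cdot]$ on the children of any node sum to zero.*
2. *For every node $y$, $|a[y]|\le\sum_{e\in H_y}\omega_e|\nabla a(e)|$.*
3. *There is a map $F$ from the vertices of $H$ to $\mathbb R^{\mathcal P^J}$ with $\nabla F=0$ on stubs and $F[y]=\Pi g_y$ for every node $y$.*

*Proof.* Part 1 holds because the children form a cycle.

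Let $y$ have depth $d<J$. By part 1, the sum over its positive children is half the signed sum over all its children. Hence $a[y]$ equals $\sum_xh_{d+1}(x)\,a[yx]$ plus $2^{J-d}$ times the increments on its two stubs. Part 2 follows by induction.

For part 3, construct $F$ from the leaves upward. The vectors $\Pi g_{yx}$, $x\in\ell_{d+1}$, sum to zero because $\Pi_0$ kills the indicator of $\ell_{d+1}$. The maps on the children can therefore be translated to agree around the cycle. Extend the map to be constant across the stubs. Then $F[y]=\sum_xh_{d+1}(x)\Pi g_{yx}=\Pi g_y$. ∎

In particular, $\nabla F=\Pi e_y$ on the edge labelled $y$, whatever the sample. Our policy graph will consist of many independent graphs $H$, with the values of $F$ as the columns of the workload. An edge strategy needs only one row per label, however many graphs we use.

### 5.2 Techniques

We first describe the idea. To reconstruct $F[y]$, a vertex strategy must use rows $a$ for which $a[y]$ is substantial. By Lemma 5.2, each such row must change back across the siblings of $y$. These costs fall on disjoint edges at different depths, so they add up to $\Omega(J)$ in sensitivity.

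A strategy might avoid this by giving $B$ extra columns that represent the vectors $g_y$ cheaply. The next lemma rules this out. It provides a test vector that is close to a random product of signed lines but has bounded inner product with every given column. The essential point is that the bound is an absolute constant. Losing even a constant factor per tensor level would make it useless.

**Lemma 5.3.** *Let $0\le s\le J$. Fix at most $q^{10J}$ vectors $b_j\in\mathbb R^{\mathcal P^s}$ with $\|b_j\|\le1$. Let $h=h_1\otimes\dots\otimes h_s$ come from independent signed lines. There is a vector $\varphi$, depending on the signed lines, such that always $\|\varphi\|\le q^{s/2}$ and $\max_j|\langle\varphi,b_j\rangle|\le15$, and*
$$\mathbb E\|\varphi-h\|^2\ \le\ \frac{4}{J^5q^s}\sum_j\|b_j\|^2+\frac{q^s}{J}.$$

Applying this at every node gives a lower bound for any reconstruction matrix fixed in advance, even after a small perturbation.

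**Lemma 5.4.** *Fix vectors $b_1,b_2,\ldots\in\mathbb R^{\mathcal P^J}$, with $b_j=0$ for $j>q^{10J}$ and $\sum_j\|b_j\|^2\le q^{2J}/32$. With probability at least $1/4$, a sample is proper and has the following property. Whenever $F$ equals a finite sum $\sum_ja_j\hat b_j$ plus a constant, with real functions $a_j$ and vectors satisfying $\|\hat b_j-b_j\|\le q^{-3J}$, we have*
$$\max_{e\in H}\sum_j|\nabla a_j(e)|\ \ge\ J/128 .$$

Both lemmas are proved in Appendix A.

### 5.3 Dependence on the Domain Size

*Proof of Theorem 5.1.* Let $\mathcal N$ be the set of sequences $(b_j)$ as in Lemma 5.4 whose entries are multiples of $q^{-4J}$. Such a sequence is specified by $q^{12J}$ entries, each taking at most $3q^{5J}$ values. Thus $|\mathcal N|\le\exp(q^{13J})$.

Draw $4q^{13J}$ independent samples. A fixed member of $\mathcal N$ has no sample with the property in Lemma 5.4 with probability at most $(3/4)^{4q^{13J}}<\exp(-q^{13J})$. We can therefore fix the samples so that every member of $\mathcal N$ has one. Discard the improper samples.

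Join the resulting graphs $H$ in series to form $G$, rooted at the first source. Translate the maps $F$ so that they agree at the joints and vanish at the root. Let their values be the columns of $W$.

*An edge strategy.* Take $B=\Pi$. Let $S$ have column $e_y$ for each edge labelled $y$, and column $0$ for each stub. Then $BS=W_G$ and
$$\|B\|_F^2\,\Delta_1(S)^2\le q^{2J}.$$

*All vertex strategies.* Let $W=\hat BA$, scaled so that $\|\hat B\|_F^2=q^{2J}/32$. Round every entry of $\hat B$ toward zero to a multiple of $q^{-4J}$. Each column moves by at most $q^{-3J}$, and at most $q^{2J}q^{8J}$ columns remain nonzero. After reordering, the rounded columns form a member of $\mathcal N$.

Restrict the rows of $A$ to the graph $H$ of the corresponding sample. Lemma 5.4 gives $\Delta_1(AP_G)\ge J/128$. Hence
$$\|\hat B\|_F^2\,\Delta_1(AP_G)^2\ge2^{-19}J^2q^{2J},$$
and so $\mathrm{gap}(G,W)\ge2^{-19}J^2$.

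*Size.* By (3), $G$ has at most $9q^{14J}=\exp(O(J\log J))$ vertices. Given $k$, we can thus take $J=\Omega(\log k/\log\log k)$. To reach exactly $k$ vertices, append to the last sink a path on which the columns of $W$ are constant. Neither estimate above changes. ∎

**Remark.** The set $\Lambda$ is translation invariant, so $\Pi$ has a constant diagonal. The edge strategy therefore gives all queries the same error. It follows that Theorem 5.1 also holds when error is measured by the worst query.

### 5.4 Dependence on the Number of Queries

**Theorem 5.5.** *For every $m$ there are a policy graph $G$ and a workload $W$ of $m$ queries with $\mathrm{gap}(G,W)=\Omega(m)$.*

*Proof.* Take $u_1,\dots,u_{2m}$ from Theorem 2.3. After a small perturbation of the last $m$ vectors and a change of $c$, we may assume that they are rational, nonzero and of norm at most 1.

For a large integer $N$, let $V$ be the set of points $\sum_in_iu_i$ with integers $|n_i|\le2N$. Join two points if they differ by some $u_i$, and take $0$ as the root. Let the column of $W$ at $v$ be $v$ itself. The matrix $B=[u_1\cdots u_{2m}]$ gives an edge strategy with $\|B\|_F^2\Delta_1(S)^2\le2m$.

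Now let $W=BA$ with $\Delta_1(AP_G)=1$, and write $A(v)$ for the column of $A$ at $v$. Let $X=\sum_in_iu_i$, with the $n_i$ independent and uniform on $\{-N,\dots,N\}$. Put
$$z_i=\mathbb E\,[A(X+u_i)-A(X)].$$
Then $\|z_i\|_1\le1$ and $Bz_i=u_i$. In particular, $Y=[z_1\cdots z_m]$ satisfies $BY=I$.

For each $i>m$, rationality gives an integer relation $Lu_i=\sum_{l\le m}L_lu_l$ with $L>0$. This relation describes a closed walk. Start the walk at $X$, sum the increments of $A$, and take expectations. Each position of the walk is within total variation distance $O(1/N)$ of $X$, and each increment has $L_1$ norm at most 1. Hence $\|z_i-Yu_i\|_1=O(1/N)$, with a constant that depends only on the vectors $u_i$.

For large $N$ we therefore have $\|Yu_i\|_1\le2$ for all $i\le 2m$. Applying Theorem 2.3 to the rows $y_j$ of $Y$ gives $c\sqrt m\sum_j\|y_j\|\le4m$. By (1),
$$\|B\|_F^2\ge\|Y^+\|_F^2\ge c^2m^2/16. \qquad∎$$

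## 6 Conclusions

With Laplace noise, requiring strategy queries to be linear queries of the database can cost a factor $(\log k)^{2-o(1)}$ under a Blowfish policy, and never costs more than $O(\log^2k)$. The loss is avoided by optimizing over edge strategies and using Lemma 3.1.

We have not removed the factor $(\log\log k)^2$ between our two bounds. We also do not know whether the gap is unbounded for 0/1 workloads, or for the two-dimensional grid policy.

## A Omitted Proofs

### A.1 Proof of Lemma 5.3

For $s=0$, take $\varphi=h=1$. Assume $s\ge1$, and let $\Omega=\ell_1\times\dots\times\ell_s$ be the support of $h$. For $K\subseteq[s]$, a *$K$-flat* is a subset of $\Omega$ obtained by fixing the coordinates outside $K$.

We will take $\varphi=Rh$ outside a rare event, for a contraction $R$ that depends on the lines but not on the signs.

**Step 1: splitting the vectors.** Fix a vector $z\in\mathbb R^{\mathcal P^s}$ and a coordinate $i$. Let $\mu_x$ be the squared norm of the part of $z$ whose $i$-th coordinate is $x$. Let $x^*$ maximize $\mu_x$ over $\ell_i$, with ties broken by a fixed rule. Let $z'$ be the part of $z$ with $i$-th coordinate $x^*$, and $z''$ the part with $i$-th coordinate in $\ell_i\setminus\{x^*\}$.

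Since $\mu_x^2\le\mu_x\mu_{x^*}$ for $x\in\ell_i$,
$$\|z'\|^4\le\sum_{x\in\ell_i}\mu_x^2,\qquad \|z''\|^4\le\sum_{x,x'\in\ell_i,\ x\ne x'}\mu_x\mu_{x'} .$$
Averaging over $\ell_i$ gives $\mathbb E\|z'\|^4\le\|z\|^4/q$ and $\mathbb E\|z''\|^4\le\|z\|^4/(Tq)$.

Start from $b_j$ and apply this operation for $i=1,\dots,s$, keeping $z''$ if $i\in K$ and $z'$ otherwise. Call the result $b_{j,K}$. It is supported on a single $K$-flat, and $\sum_Kb_{j,K}$ is the restriction of $b_j$ to $\Omega$. The input to step $i$ is independent of $\ell_i$, so
$$\mathbb E\|b_{j,K}\|^4\le q^{-s}T^{-|K|}\|b_j\|^4 . \tag{4}$$

**Step 2: the operator.** All matrices below act on $\mathbb R^\Omega$. Let $\mathcal E_K(M)$ be obtained from $M$ by zeroing each entry whose row and column lie in different $K$-flats. This is a pinching [4], so it preserves the trace and the positive semidefinite order. Also $\mathcal E_K\mathcal E_{K'}=\mathcal E_{K\cap K'}$.

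Put $C^0_\emptyset=0$, and for $K\neq\emptyset$ put
$$C_K^0=J^{8|K|}\sum_j\|b_{j,K}\|^2\,b_{j,K}b_{j,K}^T .$$
Define, by downward induction on $K$,
$$C_K=C_K^0+J^6\sum_{i\notin K}\mathcal E_K(C_{K\cup\{i\}}).$$
Finally, set
$$M_K=I+\sum_{K'\subseteq K}C_{K'},\qquad R=M_{[s]}^{-1}.$$
The matrices $C_K$ and $M_K$ are positive semidefinite and block diagonal with respect to the $K$-flats.

Iterating the definition gives $\mathcal E_K(C_{K\cup D})\preceq J^{-6|D|}C_K$ whenever $D\cap K=\emptyset$. For nonempty such $D$, put
$$C_{K,D}=\sum_{K'\subseteq K}C_{K'\cup D}.$$
For $K'\subseteq K$ we have $\mathcal E_K(C_{K'\cup D})=\mathcal E_{K'}(C_{K'\cup D})$. Therefore
$$\mathcal E_K(C_{K,D})\preceq J^{-6|D|}M_K,\qquad 0\preceq C_{K,D}\preceq M_{K\cup D},\qquad M_{[s]}=M_K+\sum_{D}C_{K,D}. \tag{5}$$
Here and below, $D$ ranges over the nonempty subsets of $[s]\setminus K$.

**Step 3: $Rh$ is close to $h$.** Unroll the recursion for $C_K$. Each descent removes one of at most $J$ elements and multiplies the trace by $J^6$. Hence
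$$\sum_K\operatorname{tr}C_K\le2\sum_{K\ne\emptyset}J^{7|K|}\operatorname{tr}C_K^0 .$$
Using (4), $\|b_j\|\le1$ and $J^{15}/T=J^{-6}$, we obtain
$$\mathbb E\sum_K\operatorname{tr}C_K\ \le\ 2\big((1+J^{-6})^s-1\big)q^{-s}\sum_j\|b_j\|^2\ \le\ \frac4{J^5q^s}\sum_j\|b_j\|^2 . \tag{6}$$

Given the lines, $\mathbb E\,hh^T$ is the identity on $\mathbb R^\Omega$. Since $(t/(1+t))^2\le t$ for $t\ge0$,
$$\mathbb E_{\rm signs}\|h-Rh\|^2=\|I-R\|_F^2\le\sum_K\operatorname{tr}C_K. \tag{7}$$

**Step 4: moments.** Fix the lines and let $r=J^2$. We claim that, for every $z$ supported on a $K$-flat,
$$\|\langle h,Rz\rangle\|_{L^r}\le2J^{|K|}\,\|M_K^{-1/2}z\|. \tag{8}$$

We use downward induction on $K$. Put $\theta=\|M_K^{-1/2}z\|$ and $w=M_K^{-1}z$. Then $w$ is supported on the same flat as $z$, and $\|w\|\le\theta$. Up to sign, $\langle h,w\rangle$ is a polynomial of degree $|K|$ in the signs, with $L^2$ norm $\|w\|$. Theorem 2.2 gives
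$$\|\langle h,w\rangle\|_{L^r}\le J^{|K|}\theta .$$

By the last identity in (5),
$$Rz=w-\sum_DR\,C_{K,D}w .$$
For $K=[s]$ the sum is empty, which proves the base case. Otherwise, $C_{K,D}w$ is supported on a $(K\cup D)$-flat. The first two relations in (5) give
$$\|M_{K\cup D}^{-1/2}C_{K,D}w\|^2\ \le\ \langle w,C_{K,D}w\rangle\ =\ \langle w,\mathcal E_K(C_{K,D})w\rangle\ \le\ J^{-6|D|}\theta^2 .$$
The equality holds because $w$ is supported on a single $K$-flat. By induction,
$$\|\langle h,Rz\rangle\|_{L^r}\le J^{|K|}\theta\Big(1+2\sum_DJ^{-2|D|}\Big)\le2J^{|K|}\theta,$$
since $(1+J^{-2})^J-1\le1/2$. This proves (8).

**Step 5: conclusion.** Let $z=b_{j,K}$ with $K\ne\emptyset$. Then $M_K\succeq I+J^{8|K|}\|z\|^2zz^T$, so
$$\|M_K^{-1/2}z\|^2\le\frac{\|z\|^2}{1+J^{8|K|}\|z\|^4}\le J^{-4|K|}.$$
The final bound also holds for $K=\emptyset$, because $\|b_j\|\le1$. Summing (8) over $K$ gives
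$$\|\langle Rh,b_j\rangle\|_{L^r}\le2\sum_KJ^{-|K|}\le2e .$$

By Markov's inequality, $|\langle Rh,b_j\rangle|>15$ has probability at most $(2e/15)^r\le e^{-J^2}$. The probability that this occurs for some $j$ is at most $q^{10J}e^{-J^2}\le1/J$, for large $J$.

Set $\varphi=0$ on that event and $\varphi=Rh$ otherwise. Since $\|h\|^2=q^s$ and $R$ is a contraction, the lemma follows from (6) and (7). ∎

### A.2 Proof of Lemma 5.4

**Step 1: removing long columns.** At most $q^{2J}/32$ of the $b_j$ have norm greater than 1. Let $Q$ be the orthogonal projection onto the vectors in the range of $\Pi$ that are orthogonal to all of these. By (2),
$$\operatorname{tr}(I-Q)\le q^{2J}/16 .$$
The vectors $c_j=Qb_j$ satisfy $\|c_j\|\le1$ and $\sum_j\|c_j\|^2\le q^{2J}$.

For $1\le d\le J$ and $y\in\mathcal P^d$, let $c_j^y\in\mathbb R^{\mathcal P^{J-d}}$ be the slice of $c_j$ with prefix $y$. Call $y$ *heavy* for $j$ if $\|c_j^y\|>J^{-2}$. Each $j$ has at most $J^4$ heavy prefixes of each length, and so at most $J^5$ in all.

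Given a sample and a node $y$ of depth $d\geq1$, classify the indices $j$ as follows.

- $j$ is *light* at $y$ if $y$ is not heavy for $j$.
- $j$ is *exclusive* at $y$ if $y$ is heavy for $j$, and every node of depth at most $d$ that is heavy for $j$ is a prefix of $y$.
- $j$ is *shared* at $y$ otherwise.

The classification depends only on $y$ and $\ell_1,\dots,\ell_d$. For each $j$, the nodes at which $j$ is exclusive form a chain in the tree.

**Step 2: test vectors.** Put $s=J-d$ and $h=h_{d+1}\otimes\dots\otimes h_J$. Let $Q_y$ be the orthogonal projection of $\mathbb R^{\mathcal P^s}$ whose kernel is spanned by the slices $c_j^y$ with $j$ shared at $y$.

Condition on $\ell_1,\dots,\ell_d$. Apply Lemma 5.3 to the nonzero vectors among $Q_yc_j^y$ for exclusive $j$ and $J^2Q_yc_j^y$ for light $j$. All of these have norm at most 1. Let $\varphi_y$ be the resulting vector, and define
$$\psi_y=Q\,(e_y\otimes Q_y\varphi_y).$$
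Then $\Pi\psi_y=\psi_y$, $\|\psi_y\|\le q^{s/2}$, and $\langle\psi_y,b_j\rangle=\langle\varphi_y,Q_yc_j^y\rangle$. Consequently
$$|\langle\psi_y,b_j\rangle|\le\begin{cases}15&\text{if $j$ is exclusive at $y$,}\\ 15J^{-2}&\text{otherwise.}\end{cases} \tag{9}$$

**Step 3: the test vectors are close to the $g_y$.** Fix $d$. Draw a sample, and then a uniform node $y$ of depth $d$. Then $y$ is uniform on $\mathcal P^d$. Given $y$, each $\ell_i$ with $i\le d$ is uniform among the $T$ lines through $y_i$. Since $Q$ and $Q_y$ are contractions,
$$\|\psi_y-g_y\|\le\|\varphi_y-h\|+\|(I-Q_y)h\|+\|(I-Q)g_y\| .$$
We bound the three terms in turn.

The vectors supplied to Lemma 5.3 have expected total squared norm at most $J^4q^{-2d}\sum_j\|c_j\|^2\le J^4q^{2s}$. Hence
$$\mathbb E\|\varphi_y-h\|^2\le5q^s/J .$$

Next, consider a sequence of length at most $d$ that is not a prefix of $y$. It differs from $y$ in some coordinate, so given $y$ it is a node with probability at most $1/T$. Also, $y$ is heavy for $j$ with probability at most $J^4q^{-2d}\|c_j\|^2$. The expected number of shared indices is therefore at most $J^4q^{2s}\cdot J^5/T$. The vector $h$ is independent of $Q_y$ and satisfies $\mathbb E\,hh^T=q^{-s}I$. Hence
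$$\mathbb E\|(I-Q_y)h\|^2\le J^{-12}q^s .$$

Finally, $\mathbb E\,g_yg_y^T=q^{s-2J}I$, so
$$\mathbb E\|(I-Q)g_y\|^2\le q^s/16 .$$

For large $J$ these bounds give $\mathbb E\|\psi_y-g_y\|\le q^{s/2}/2$. Since $\|g_y\|=q^{s/2}$, it follows that $\mathbb E\langle\psi_y,g_y\rangle\ge q^s/2$.

Now define the following function of the sample:
$$X=\frac1{Jq^J}\sum_{d=1}^J\ \sum_{y\text{ of depth }d}\langle\psi_y,g_y\rangle .$$
We have $X\le1$ and $\mathbb EX\ge1/2$, so $\Pr[X\ge1/4]\ge1/3$. A sample is improper with probability at most $J2^{1-q}$. With probability at least $1/4$, the sample is therefore proper and has $X\ge1/4$. Fix such a sample.

**Step 4: adding the depths.** Let $a_j$ and $\hat b_j$ be as in the statement, and put $\Delta=\max_e\sum_j|\nabla a_j(e)|$. By Lemma 5.2(3),
$$\Pi g_y=\sum_ja_j[y]\,\hat b_j .$$
Take the inner product with $\psi_y$. We use (9), together with $|\langle\psi_y,\hat b_j-b_j\rangle|\le q^{J/2}q^{-3J}\le J^{-2}$, to obtain
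$$\langle\psi_y,g_y\rangle\ \le\ 15\sum_{j\text{ exclusive at }y}|a_j[y]|\ +\ \frac{16}{J^2}\sum_j|a_j[y]| . \tag{10}$$

The graphs $H_y$ at any one depth are edge-disjoint. By Lemma 5.2(2) and (3), for each $d$,
$$\sum_{y\text{ of depth }d}\ \sum_j|a_j[y]|\le2q^J\Delta . \tag{11}$$

For the exclusive terms, the same bound holds for all depths together. Fix $j$. By Lemma 5.2(1), $|a_j[y]|$ is at most the sum of $|a_j[y']|$ over the siblings $y'\ne y$ of $y$. The nodes $y$ at which $j$ is exclusive form a chain, so the graphs $H_{y'}$ of all their siblings are pairwise edge-disjoint. Lemma 5.2(2) and (3) now give
$$\sum_j\ \sum_{y:\ j\text{ exclusive at }y}|a_j[y]|\ \le\ \sum_j\sum_{e\in H}\omega_e|\nabla a_j(e)|\ \le\ 2q^J\Delta . \tag{12}$$

Summing (10) over all nodes of positive depth and applying (11) and (12),
$$\frac{Jq^J}{4}\ \le\ \Big(30+\frac{32}{J}\Big)q^J\Delta .$$
For $J\ge16$ this gives $\Delta\ge J/128$. ∎
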